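# A short proof of the semidefinite relaxation bound for bi-quadratic optimization with ellipsoid constraints

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Ling, Zhang and Qi proved an explicit rounding bound for the bi-linear semidefinite programming (SDP) relaxation of a bi-quadratic program with ellipsoid constraints. Their assumption is that the origin is feasible and strictly satisfies every constraint of positive radius. We give a short, constructive and self-contained proof of this theorem. It needs no rank-one decomposition theorem, and rests on the fact that $t^2+bt-1$ has a root of each sign. Under the same assumption, the method gives a better ratio when some ellipsoid has a nonzero offset. We also derive their expectation bound for general quadratic constraints without SDP duality.

KEY WORDS: bi-quadratic optimization; ellipsoid constraints; semidefinite programming relaxation; approximation bound

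## 1. INTRODUCTION

This note concerns the bi-quadratic program

$$
\begin{aligned}
\min_{x\in\Re^n,\,y\in\Re^m}\quad & Q(x,y):=\sum_{i,s=1}^n\sum_{j,t=1}^m a_{ijst}x_iy_jx_sy_t+x^\top Hy\\
\text{s.t.}\quad & \Phi_k(x)\le 0,\ \ k\in\mathscr P,\qquad \Psi_l(y)\le 0,\ \ l\in\mathscr Q,
\end{aligned}\tag{1}
$$

where $H=(h_{ij})\in\Re^{n\times m}$, the index sets are finite, and $\Phi_k,\Psi_l$ are quadratic functions. Ling, Zhang and Qi [1] studied (1) through the bi-linear SDP relaxation

$$
\begin{aligned}
\min_{X\in\mathscr K_n,\,Y\in\mathscr K_m}\quad & \phi(X,Y):=\sum_{i,s=1}^n\sum_{j,t=1}^m a_{ijst}X_{is}Y_{jt}+\sum_{i=1}^n\sum_{j=1}^m h_{ij}X_{i,n+1}Y_{j,m+1}\\
\text{s.t.}\quad & L_X(\Phi_k)\le 0,\ \ k\in\mathscr P,\qquad L_Y(\Psi_l)\le 0,\ \ l\in\mathscr Q.
\end{aligned}\tag{2}
$$

Here $\mathscr K_n$ is the set of positive semidefinite matrices of order $n+1$ whose last diagonal entry is $1$. For $q(x)=x^\top Ax+b^\top x+c$ with $A$ symmetric,

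$$
L_X(q):=\begin{bmatrix}A& b/2\\ b^\top/2& c\end{bmatrix}\cdot X .
$$

Their main rounding result [1, Theorem 3.1], restated as Theorem 2.1 below, extends a bound of Tseng [2] for quadratic programs over ellipsoids. Its proof decomposes one homogenized matrix by the theorem of Sturm and Zhang [3], selects a summand by a lemma on ratios, divides by the last coordinate, and then reflects and rescales. All of these steps are repeated for the second matrix. For quadratic programs, Hsia, Wang and Xu [4] improved the dependence on the number of constraints by adding rank reduction to the same scheme.

Our proof needs neither the decomposition theorem nor the selection lemma. We start at the vector in the last column of $X$ and move once along each vector in a factorization of the Schur complement. One scalar quadratic equation gives a step that controls both the objective and the sum of the constraints. Reflection and rescaling are done once, at the end.

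Several ingredients are known. Summing the constraints and choosing a sign come from [2], and the sign estimate is written as in Zhang and Xia [5, Lemma 3.1]. Treating the two blocks in turn follows [1, 6]. Our step is an affine relative of the rotation in [3], which also solves a scalar quadratic equation. Its iterated form, inequality (7), expresses the known convexity of the joint range of two quadratic functions plus the nonnegative orthant [7–9]; the proof in [9] also restricts to a line, and then uses a theorem of the alternative. We assume none of these results. The contribution is the direct argument in Lemmas 2.1 and 2.2 and the short derivation that it permits.

Section 2 proves the main theorem and then sharpens its constant. Section 3, which is independent of Section 2, reproves the expectation bound [1, Theorem 4.1]. The other theorems of [1] are not considered.

A few conventions are used throughout. A quadratic function is a polynomial of degree at most two, and $q_2(d):=d^\top Ad$ is the homogeneous quadratic part of the function $q$ above. The norm is Euclidean, $X\cdot Y=\mathrm{Tr}(X^\top Y)$, and $X\succeq0$ means that $X$ is symmetric and positive semidefinite.

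## 2. SDP RELAXATION WITH ELLIPSOID CONSTRAINTS

Throughout this section, the constraint functions of (1) are

$$
\Phi_k(x)=\|F^kx+f^k\|^2-\mu_k,\qquad \Psi_l(y)=\|G^ly+g^l\|^2-\eta_l,\qquad \mu_k,\eta_l\in\{0,1\}.\tag{3}
$$

Put

$$
\tau_\mu:=\sum_{k\in\mathscr P}\mu_k,\qquad \tau_\eta:=\sum_{l\in\mathscr Q}\eta_l,\qquad \gamma_f:=\max_{k:\mu_k=1}\|f^k\|,\qquad \gamma_g:=\max_{l:\eta_l=1}\|g^l\|.
$$

As in [1], these definitions presuppose $\tau_\mu,\tau_\eta\ge1$. This can always be arranged by adding the vacuous constraint $\|0\|^2\le1$. The hypothesis of [1] is the following.

*Assumption 1*
The origin is feasible for (1), and $\gamma_f,\gamma_g<1$. In particular, $f^k=0$ if $\mu_k=0$, and $g^l=0$ if $\eta_l=0$.

*Lemma 2.1*
Let $p,q$ be quadratic functions on $\Re^n$, and let $z,d\in\Re^n$. There is $t\in\Re$ such that

$$
p(z+td)\le p(z)+p_2(d)\qquad\text{and}\qquad q(z+td)\le q(z)+q_2(d).
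$$

*Proof*
Let $a=p_2(d)$ and $a'=q_2(d)$. For suitable $b,b'\in\Re$, the two inequalities read

$$
a(t^2-1)+bt\le0,\qquad a'(t^2-1)+b't\le0 .
$$

If $a=a'=0$, take $t=0$. Otherwise we may assume $a\ne0$ by symmetry. The first polynomial then has two real roots with product $-1$. At either root the second polynomial equals $(b'-a'b/a)\,t$. Since the roots have opposite signs, this is nonpositive at one of them. □

*Lemma 2.2*
Let $X\in\mathscr K_n$ satisfy $L_X(\Phi_k)\le0$ for all $k\in\mathscr P$. For every quadratic function $q$ there is $x\in\Re^n$ with

$$
q(x)\le L_X(q)\qquad\text{and}\qquad \|F^kx+f^k\|\le\mu_k\sqrt{\tau_\mu},\quad k\in\mathscr P.\tag{4}
$$

*Proof*
Since $X\succeq0$, its Schur complement is positive semidefinite, and we can write

$$
X=\begin{bmatrix}X_1&x^0\\ (x^0)^\top&1\end{bmatrix},\qquad X_1-x^0(x^0)^\top=\sum_{i=1}^n d^i(d^i)^\top.\tag{5}
$$

Hence every quadratic function $r$ satisfies

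$$
L_X(r)=r(x^0)+\sum_{i=1}^n r_2(d^i).\tag{6}
$$

Take $p=\sum_k\Phi_k$. For $i=1,\dots,n$, apply Lemma 2.1 with $z=x^{i-1}$ and $d=d^i$ to obtain $x^i=x^{i-1}+t_id^i$. By (6), the final point $x=x^n$ satisfies

$$
p(x)\le L_X(p),\qquad q(x)\le L_X(q).\tag{7}
$$

Since $L_X(p)\le0$, we get $\sum_k\|F^kx+f^k\|^2\le\tau_\mu$, which proves (4) when $\mu_k=1$. When $\mu_k=0$, (6) gives

$$
\|F^kx^0+f^k\|^2+\sum_i\|F^kd^i\|^2=L_X(\Phi_k)\le0.
$$

Every term therefore vanishes, and $F^kx+f^k=0$. □

We can now prove the theorem of Ling, Zhang and Qi.

*Theorem 2.1* ([1, Theorem 3.1])
Consider (1) with the constraints (3), under Assumption 1. For every feasible pair $(\bar X,\bar Y)$ of (2), there is a feasible point $(\bar x,\bar y)$ of (1) such that

$$
Q(\bar x,\bar y)\le\frac{(1-\gamma_f)^2(1-\gamma_g)^2}{(\sqrt{\tau_\mu}+\gamma_f)^2(\sqrt{\tau_\eta}+\gamma_g)^2}\,\phi(\bar X,\bar Y).
$$

*Proof*
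The function $q(\xi):=L_{\bar Y}(Q(\xi,\cdot))$ is quadratic, and $L_{\bar X}(q)=\phi(\bar X,\bar Y)$. Apply Lemma 2.2 to $\bar X$ and $q$ to get $x$. Then apply it in the second block, to $\bar Y$ and $Q(x,\cdot)$, to get $y$. For all $k$ and $l$,

$$
Q(x,y)\le q(x)\le\phi(\bar X,\bar Y),\qquad \|F^kx+f^k\|\le\mu_k\sqrt{\tau_\mu},\qquad \|G^ly+g^l\|\le\eta_l\sqrt{\tau_\eta}.\tag{8}
$$

Set $\alpha=(1-\gamma_f)/(\sqrt{\tau_\mu}+\gamma_f)$ and $\beta=(1-\gamma_g)/(\sqrt{\tau_\eta}+\gamma_g)$. Both lie in $(0,1]$. If $\mu_k=0$, then $f^k=F^kx=0$. If $\mu_k=1$, then

$$
\|F^k(\pm\alpha x)+f^k\|\le\alpha\|F^kx\|+\gamma_f\le\alpha(\sqrt{\tau_\mu}+\gamma_f)+\gamma_f=1 .
$$

The same argument applies to $\beta y$, so both points $(\pm\alpha x,\beta y)$ are feasible. With $\theta=\alpha\beta\le1$ and $w=x^\top Hy$, the smaller of their objective values is

$$
\theta^2\bigl(Q(x,y)-w\bigr)-\theta|w|\le\theta^2Q(x,y)\le\theta^2\phi(\bar X,\bar Y).\qquad\square
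$$

The construction uses two matrix factorizations and at most $n+m$ scalar quadratic equations. It requires neither boundedness of the feasible set nor optimality of $(\bar X,\bar Y)$.

Lemma 2.1 can also be used to choose the scaling factors, which gives a better constant.

*Theorem 2.2*
Under the hypotheses of Theorem 2.1, there is a feasible point $(\bar x,\bar y)$ of (1) with $Q(\bar x,\bar y)\le\lambda_f\lambda_g\,\phi(\bar X,\bar Y)$, where

$$
\lambda_f:=\frac{(1-\gamma_f)^2}{(1-\gamma_f)^2+\tau_\mu-1},\qquad \lambda_g:=\frac{(1-\gamma_g)^2}{(1-\gamma_g)^2+\tau_\eta-1}.
$$

*Proof*
Take $(x,y)$ from (8), and abbreviate $\tau_\mu,\gamma_f,\lambda_f$ to $\tau,\gamma,\lambda$. Apply Lemma 2.1 on $\Re$ with

$$
p(s)=\tau s^2-(1-\gamma+\gamma s)^2,\qquad q(s)=Q(sx,y),\qquad z=\lambda,\qquad d=\sqrt{\lambda(1-\lambda)} .
$$

Every quadratic function $r$ on $\Re$ satisfies $r(z)+r_2(d)=\lambda r(1)+(1-\lambda)r(0)$. We therefore obtain $s$ with

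$$
p(s)\le\lambda(\tau-1)-(1-\lambda)(1-\gamma)^2=0,\qquad Q(sx,y)\le\lambda Q(x,y).
$$

Thus $|s|\le\sqrt\tau\,|s|\le|1-\gamma+\gamma s|\le1-\gamma+\gamma|s|$, so $|s|\le1$. Since $-(1-\gamma+\gamma s)<|s|$, we also have $\sqrt\tau\,|s|\le1-\gamma+\gamma s$. For $\mu_k=1$ it follows that

$$
\|F^k(sx)+f^k\|=\|s(F^kx+f^k)+(1-s)f^k\|\le\sqrt\tau\,|s|+(1-s)\gamma\le1 .
$$

For $\mu_k=0$ we have $f^k=F^kx=0$ as before. The same argument in the second block gives $s'$ such that $(sx,s'y)$ is feasible and

$$
Q(sx,s'y)\le\lambda_gQ(sx,y)\le\lambda_f\lambda_gQ(x,y)\le\lambda_f\lambda_g\,\phi(\bar X,\bar Y).\qquad\square
$$

*Remark 2.1*
If $\phi(\bar X,\bar Y)\ge0$, the origin satisfies both bounds. If $\phi(\bar X,\bar Y)<0$, the identity

$$
(\sqrt\tau+\gamma)^2-\bigl[(1-\gamma)^2+\tau-1\bigr]=2\gamma(\sqrt\tau+1)
$$

shows that Theorem 2.2 is at least as strong as Theorem 2.1, and strictly stronger when $\gamma_f+\gamma_g>0$. Its ratio is $1$ when $\tau_\mu=\tau_\eta=1$.

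## 3. APPROXIMATION SOLUTION IN EXPECTATION

We return to arbitrary quadratic constraints and fix a feasible pair $(\bar X,\bar Y)$ of (2). Write $\bar X=U^\top U$ with $U=[u^1,\dots,u^{n+1}]$ square, and draw $u$ uniformly from the unit sphere of $\Re^{n+1}$. The hyperplane rounding [10] used in [1, 2] is

$$
\hat x_i:=\sqrt{\bar X_{ii}}\;\mathrm{sgn}(u^\top u^i)\,\mathrm{sgn}(u^\top u^{n+1}),\qquad i=1,\dots,n .
$$

Generate $\hat y$ from $\bar Y$ in the same way, independently of $\hat x$. Let $\tilde X$ and $\tilde Y$ be the second moment matrices of $(\hat x,1)$ and $(\hat y,1)$, and put $\kappa:=2/\pi$.

Let $\mathscr P_0$ consist of the indices $k$ for which $\Phi_k$ is a linear combination of $1,x_1^2,\dots,x_n^2$. Define $\mathscr Q_0$ likewise, and set

$$
\begin{aligned}
\mathscr F&:=\{X\in\mathscr K_n\mid L_X(\Phi_k)=L_{\bar X}(\Phi_k),\ k\in\mathscr P_0\},\\
\mathscr G&:=\{Y\in\mathscr K_m\mid L_Y(\Psi_l)=L_{\bar Y}(\Psi_l),\ l\in\mathscr Q_0\}.
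\end{aligned}
$$

The following lemma is Nesterov's arcsine inequality [11], written as a convex combination. In this form it replaces the duality argument of [1].

*Lemma 3.1*
There are $X'\in\mathscr F$ and $Y'\in\mathscr G$ with $\tilde X=\kappa\bar X+(1-\kappa)X'$ and $\tilde Y=\kappa\bar Y+(1-\kappa)Y'$.

*Proof*
Rows and columns with $\bar X_{ii}=0$ vanish in both $\bar X$ and $\tilde X$, so we may ignore them. Let $R_{is}=\bar X_{is}/\sqrt{\bar X_{ii}\bar X_{ss}}$. The hyperplane orthogonal to $u$ separates $u^i$ and $u^s$ with probability $\arccos(R_{is})/\pi$, which is their angle divided by $\pi$ [10]. Hence

$$
(\tilde X-\kappa\bar X)_{is}=\kappa\sqrt{\bar X_{ii}\bar X_{ss}}\,(\arcsin R_{is}-R_{is}).
$$

On $[-1,1]$, the function $\arcsin t-t$ is a power series with nonnegative coefficients. Entrywise powers of $R\succeq0$ are positive semidefinite by the Schur product theorem. Therefore $X':=(\tilde X-\kappa\bar X)/(1-\kappa)\succeq0$. The matrices $\tilde X$ and $\bar X$ have the same diagonal, so $X'$ has that diagonal too and lies in $\mathscr F$. The proof for $Y'$ is identical. □

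*Theorem 3.1* ([1, Theorem 4.1])
For every feasible pair $(\bar X,\bar Y)$ of (2), the random pair $(\hat x,\hat y)$ satisfies $E[\Phi_k(\hat x)]\le0$ for $k\in\mathscr P_0$ and $E[\Psi_l(\hat y)]\le0$ for $l\in\mathscr Q_0$. For the remaining indices,

$$
E[\Phi_k(\hat x)]\le(1-\kappa)\sup_{X\in\mathscr F}L_X(\Phi_k),\qquad E[\Psi_l(\hat y)]\le(1-\kappa)\sup_{Y\in\mathscr G}L_Y(\Psi_l).
$$

Moreover,

$$
E[Q(\hat x,\hat y)]\le\kappa^2\phi(\bar X,\bar Y)+\kappa(1-\kappa)\sup_{X\in\mathscr F}\phi(X,\bar Y)+(1-\kappa)\sup_{Y\in\mathscr G}\phi(\tilde X,Y).
$$

The suprema are allowed to be $+\infty$.

*Proof*
By Lemma 3.1,

$$
E[\Phi_k(\hat x)]=L_{\tilde X}(\Phi_k)=\kappa L_{\bar X}(\Phi_k)+(1-\kappa)L_{X'}(\Phi_k).
$$

The first term is nonpositive, and so is the second when $k\in\mathscr P_0$. Since $X'\in\mathscr F$, this proves the bounds for $\Phi_k$. Those for $\Psi_l$ follow in the same way. Finally, independence of $\hat x,\hat y$ and bi-linearity of $\phi$ give

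$$
E[Q(\hat x,\hat y)]=\phi(\tilde X,\tilde Y)=\kappa^2\phi(\bar X,\bar Y)+\kappa(1-\kappa)\phi(X',\bar Y)+(1-\kappa)\phi(\tilde X,Y').
$$

The last two terms are bounded as stated because $X'\in\mathscr F$ and $Y'\in\mathscr G$. □

*Remark 3.1*
The four suprema are the values of the programs (15), (16), (11) and (12) of [1], in that order. The boundedness assumption made there is not needed for the inequalities, although a bound is vacuous if one of its suprema is infinite. As in [1], the pair $(\hat x,\hat y)$ need not be feasible.
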